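# The Continuum Limit of Spherical Coordinates from Persistent Cohomology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical coordinates turn a degree-two persistent cohomology class into a map to $S^2$ by minimizing the squared areas of image triangles. It has not been known what this nonconvex problem computes on a large sample, or whether its recent density-robust version is consistent. We determine the limit for data on a closed surface with sampling density $\rho$. At leading order the energy has infinitely many minimizers and gives no compactness. We prove a rigidity estimate for maps that nearly preserve the areas of small triangles, and use it to identify the next order as an energy measuring the bending of geodesics. In genus zero, minimizing coordinates converge along subsequences to homeomorphisms of least bending among those with Jacobian proportional to $\rho^{-3}$. In positive genus, the rescaled energy diverges. It follows that rejection sampling removes the density from the limit on every surface of genus zero. On all nearly round surfaces the limit is unique up to rotation, and subsampling followed by alignment is uniformly consistent.

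## 1 Introduction

Topological coordinates represent data by maps into a space chosen to match their topology. A degree-one persistent cohomology class yields a circle-valued map through a least-squares problem [4]. Schonsheck and Schonsheck [18] obtained a sphere-valued map from a degree-two class by minimizing the sum of the squared areas of the images of all Vietoris–Rips triangles. Both constructions are distorted by uneven sampling. On the circle this can be corrected by weighting [17] or by subsampling and alignment [2]. Nordwald, García-Redondo and Monod [16] carried the second strategy over to the sphere. They showed experimentally that it works and left open whether it has an analytical guarantee.

Such a guarantee requires knowing what spherical coordinates converge to. Lee and Maggs [12] proved consistency of the linear smoothing step for circular coordinates under uniform sampling. The spherical problem has a different obstacle. On a surface sampled with density $\rho$, its energy is formally a multiple of $\int\rho^3J_\theta^2$, where $J_\theta$ is the Jacobian of the coordinate $\theta$. This expression is unchanged by every area-preserving diffeomorphism of $S^2$, so it neither selects a map nor bounds its derivative. The same degeneracy occurs in mesh parameterization. There, Liu, Sakai and Yueh [14] prove convergence of energies and area distortion, though not of the maps, and Liu [13] identifies a $\Gamma$-limit on homeomorphisms.

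In this paper, we show that the Vietoris–Rips energy resolves its own degeneracy. The image of a short geodesic differs from the great-circle arc joining its endpoints, and the area between them enters the energy at relative order $\varepsilon^2$, where $\varepsilon$ is the scale. This term provides compactness and selects the limit.

**Contributions.** First, we determine the continuum limit of spherical coordinates on closed oriented surfaces (Theorem 3.1). We impose no injectivity, continuity or non-degeneracy bounds on the discrete maps. The main tool is a rigidity estimate for triangle areas (Lemma 3.5). Second, we give the guarantee asked for in [16]. On every genus-zero surface, the subsample coordinates approach a set of equal-area maps that does not depend on $\rho$. On all nearly round surfaces this set is one rotation orbit, and the aligned consensus converges to it (Theorems 4.1 and 4.2). Third, we identify the bias of the uncorrected method. Its limit has Jacobian proportional to $\rho^{-3}$, with or without centering, and centering can destroy uniqueness (Proposition 4.3).

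Several ideas are borrowed. Selecting minimizers at the next order is a development by $\Gamma$-convergence in the sense of [1]. The passage from a local rigidity estimate to a bending energy follows the strategy of Friesecke, James and Müller [6], here with a noncompact group in place of the rotations. We compare samples with the continuum by transport maps, as in [7]. The bending of geodesics under a map is known in cartography as flexion [8].

**Outline.** Section 2 sets up the problem. Section 3 states and proves the limit theorem. Section 4 applies it to density robustness, and Section 5 discusses limitations.

## 2 Background

We describe the sampling model (Section 2.1), recall spherical coordinates (Section 2.2), and list the analytic results we use (Section 2.3).

### 2.1 Samples

Let $M\subset\mathbb R^d$ be a smooth, closed, connected, oriented surface. Let $\mu=\rho\,\mathrm{vol}$ be a probability measure with $\rho$ smooth and positive. An *$r$-sample of $\mu$* is a finite set $X\subset\mathbb R^d$ with weights $w_x>0$ and a measurable map $T:M\to X$ such that
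$$|T(p)-p|\le r,\qquad \mu(T^{-1}x)=w_x .$$
Since $\mu$ has no atoms, such a map exists exactly when the $\infty$-Wasserstein distance $W_\infty$ between $\mu$ and $\sum w_x\delta_x$ is at most $r$. We consider $r_n$-samples $X_n$ and scales $\varepsilon_n$ with
$$\varepsilon_n\to0,\qquad r_n=o(\varepsilon_n^3).\tag{H}$$
For $n$ independent points with equal weights, one can take $r_n=C(\log n)^{3/4}n^{-1/2}$, almost surely for large $n$ [7, Theorem 2]. In that case (H) holds if $\varepsilon_n\to0$ and $n\varepsilon_n^6/(\log n)^{3/2}\to\infty$.

We usually drop the index $n$ and assume it is large. The letters $c,C$ denote positive constants independent of $n$.

### 2.2 Spherical Topological Coordinates

Let $K=\mathrm{VR}_\varepsilon(X)$ for the Euclidean distance. Realizing simplices affinely and applying the nearest-point projection $\Pi$ onto $M$ gives a map $K\to M$. Let $\alpha\in H^2(K;\mathbb Z)$ be the pullback of the orientation class. At scales where $K\simeq M$ (see [10, 12]), $\pm\alpha$ are the generators that persistent cohomology detects.

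A continuous map $\theta:\mathrm{sk}_3K\to S^2$ is *admissible* if it represents $\alpha$ and sends edges to minimizing arcs. It is *centered* if $\sum_xw_x\theta(x)=0$. Let $A_\theta(x,y,z)$ be the signed area covered by a triangle, counted with multiplicity. This is a real cocycle of class $4\pi\alpha$.

For unit vectors $u_1,u_2,u_3$, put
$$\Delta=\det(u_1,u_2,u_3),\qquad N=1+u_1\cdot u_2+u_2\cdot u_3+u_3\cdot u_1=4-\tfrac12\sum_{i<j}|u_i-u_j|^2 .$$
By Euler's formula for the spherical excess [5], every triangle satisfies
$$\Delta\cos(A_\theta/2)=N\sin(A_\theta/2).\tag{1}$$
If two vertices are antipodal, then $\Delta=N=0$ and (1) still holds.

For 2-cochains let $\langle a,b\rangle=\sum w_xw_yw_z\,a(x,y,z)b(x,y,z)$, summed over ordered simplices, and similarly for 1-cochains. The energy is
$$E(\theta)=\|A_\theta\|^2 .$$
For equal weights this is a constant multiple of the energy of [18, 16]. It is bounded below by $E^{\rm lin}$, the least squared norm of a real cocycle of class $4\pi\alpha$.

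As in [16], a coordinate is extended by a Gaussian kernel. For $p\in M$, let $\Phi(p)$ be the unit vector in the direction of $\sum_xw_xe^{-|p-x|^2/2\sigma^2}\theta(x)$. We assume $\varepsilon_n\le\sigma_n\to0$.

### 2.3 Analytic Tools

- **Moser [15].** Two area forms with equal integrals on a closed surface are related by a diffeomorphism, which is close to the identity if the forms are close. Locally every area form is $dp_1\wedge dp_2$. We call such coordinates a *Darboux chart*.
- **Trudinger [19].** On a disc or a closed surface, a $W^{1,2}$ bound on $f$ bounds $e^{|f|}$ in every $L^s$, $s<\infty$.
- **Calderón–Zygmund [3].** A planar $W^{2,q}$ function with $q>1$ has a second-order Taylor expansion at almost every point.
- **Iwaniec–Šverák [9].** A nonconstant planar $W^{1,2}$ map with $|df|^2\le kJ_f$ for some $k\in L^1$ is open.
- **Lazarev–Lieb [11].** For $f\in L^1((-1,1);\mathbb C)$ there is a real $\chi\in C_c^\infty(-1,1)$ with $\int fe^{i\chi}=0$.

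## 3 The Continuum Limit of Spherical Coordinates

After stating the theorem, we remove the leading term of the energy (Section 3.2). We then prove the rigidity estimate (Section 3.3) and deduce matching lower and upper bounds for the remainder (Sections 3.4 and 3.5).

### 3.1 The Bending Energy

Let $\omega$ be the area form of $S^2$, and set
$$\Omega=j\,\mathrm{vol},\qquad j=\frac{4\pi\rho^{-3}}{\int_M\rho^{-3}}.$$
Suppose $\theta\in W^{2,1}(M;S^2)$ satisfies $\theta^*\omega=\Omega$ almost everywhere. Define
$$S_\theta=(d\theta)^{-1}\nabla d\theta,\qquad P_\theta(v)=\Omega\big(v,S_\theta(v,v)\big).$$
The tensor $S_\theta$ is the difference between the pulled-back round connection and the connection of $M$. The number $P_\theta(v)$ is the geodesic curvature of $t\mapsto\theta(\exp tv)$ times the cube of its speed. For $y,z\in T_pM$, put
$$\ell_\theta(p,y,z)=-\tfrac1{12}\big(P_\theta(y)+P_\theta(z-y)-P_\theta(z)\big).$$
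With $\triangle_p=\{(y,z):|y|,|z|,|y-z|\le1\}$, the *bending energy* is
$$\mathcal B(\theta)=\int_M\rho(p)^3\int_{\triangle_p}\ell_\theta(p,y,z)^2\,dy\,dz\;d\mathrm{vol}(p).$$
Let $\mathcal D$ be the set of such maps with $\mathcal B(\theta)<\infty$. Let $\mathcal D^c\subset\mathcal D$ consist of those with $\int\theta\,d\mu=0$.

**Theorem 3.1 (Continuum limit).** *Assume (H), and let $\mathcal E_n(\theta)=\varepsilon_n^{-10}(E(\theta)-E^{\rm lin})$ for admissible $\theta$.*

1. *If $M$ has genus zero, then $\mathcal B$ attains its minimum on $\mathcal D$, and $\inf\mathcal E_n\to\min_{\mathcal D}\mathcal B$. If $M$ has positive genus, then $\inf\mathcal E_n\to\infty$.*
2. *Let $M$ have genus zero, and suppose $\mathcal E_n(\theta_n)-\inf\mathcal E_n\to0$. Every subsequence has a further subsequence along which $\theta_n\circ T_n\to\theta$ in $L^2(\mu)$ and $\Phi_n\to\theta$ uniformly, for some minimizer $\theta$ of $\mathcal B$ on $\mathcal D$.*
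3. *Every such $\theta$ is a homeomorphism, lies in $W^{2,q}$ for all $q<2$, and satisfies*
$$\operatorname{area}\theta(U)=4\pi\,\frac{\int_U\rho^{-3}}{\int_M\rho^{-3}}\qquad\text{for Borel sets }U\subset M.$$

*The same statements hold for centered maps, with $\mathcal D^c$ in place of $\mathcal D$.*

We begin with the properties of $\mathcal D$.

**Lemma 3.2.** *Let $\Sigma\subset M$ be finite. Suppose $\theta\in W^{2,1}_{\rm loc}(M\setminus\Sigma;S^2)$ satisfies $\theta^*\omega=\Omega$ and $\mathcal B(\theta)<\infty$. Then $S_\theta\in L^2$, $\theta\in W^{2,q}(M)$ for all $q<2$, and $\theta$ is a homeomorphism onto $S^2$. Conversely, if $M$ has genus zero, then $\mathcal D^c\ne\emptyset$.*

*Proof.* Since $\ell_\theta(p,y,2y)=\frac12P_\theta(y)$, the integrand of $\mathcal B$ is comparable to $|P_\theta|^2$. If the cubic form of a symmetric tensor $S$ vanishes, then $S(v,v)=\lambda(v)v$, and the trace of $S$ is $\frac32\lambda$. So $S$ is determined by its cubic form and its trace. The trace of $S_\theta$ is $d\log j$, and hence $S_\theta\in L^2$.

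The function $f=\log|d\theta|$ is bounded below and satisfies $|df|\le|S_\theta|$. Finite sets are removable for first-order Sobolev functions on a surface, so the truncations of $f$ lie in $W^{1,2}(M)$. The Poincaré inequality then gives $f\in W^{1,2}(M)$. By Trudinger's inequality, $d\theta$ lies in every $L^s$. Therefore $\nabla d\theta=d\theta\,S_\theta\in L^q$ and $\theta\in W^{2,q}(M)$ for $q<2$.

By the Iwaniec–Šverák theorem $\theta$ is open, and so it is onto. As $\int\Omega=4\pi$, the area formula shows that almost every point has exactly one preimage. An open map with this property is injective.

In genus zero, Moser's theorem gives a smooth $\theta\in\mathcal D$. Choose an axis of $S^2$ orthogonal to $\int\theta\,d\mu$, and rotate the circle at height $t$ through an angle $\chi(t)$. This preserves areas and heights. The horizontal center of mass becomes $\int fe^{i\chi}$ for a fixed bounded function $f$. It vanishes for a suitable $\chi$, by the Lazarev–Lieb theorem. ∎

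### 3.2 Removing the Leading Order

As in [12], we discretize $\Omega$ by setting $H(x,y,z)=\int_{[x,y,z]}\Pi^*\Omega$. On triples of diameter $O(\varepsilon)$, this function is $O(\varepsilon^2)$ and is $O(\varepsilon)$-Lipschitz in each vertex. It is a cocycle of class $4\pi\alpha$. Hence
$$\beta_\theta=A_\theta-H$$
is a coboundary for every admissible $\theta$. We show that $H$ is nearly orthogonal to all coboundaries.

**Lemma 3.3.** *Every coboundary $\beta\in C^2(K;\mathbb R)$ equals $\delta b$ for some $b$ with $\|b\|\le C\varepsilon^{-2}\|\beta\|$.*

*Proof.* Repeated midpoint subdivision gives a triangulation $\mathcal T$ of $M$ whose triangles have diameter at most $\varepsilon/100$ and are uniformly bi-Lipschitz to an equilateral triangle of side $\varepsilon$. For each vertex $a$, independently draw $p_a$ from $\mu$ conditioned on $B(a,\varepsilon/100)$, and put $\phi(a)=T(p_a)$. Then $\phi:\mathcal T\to K$ is simplicial, $\Pi\phi$ is homotopic to the identity, and $\mathbb P(\phi(a)=x)\le C\varepsilon^{-2}w_x$.

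By the Poincaré inequality on $M$, the dual graph of $\mathcal T$ has spectral gap at least $c\varepsilon^2$. The cochain $\phi^*\beta$ sums to zero, so $\phi^*\beta=\delta b_0$ with
$$\mathbb E\sum b_0^2\le C\varepsilon^{-2}\,\mathbb E\sum(\phi^*\beta)^2\le C\varepsilon^{-8}\|\beta\|^2 .$$
Take any $b_1$ with $\delta b_1=\beta$. Since $\phi^*$ is onto in $H^1$, we may add a cocycle to $b_1$ so that $\phi^*b_1-b_0=\delta f$. Let $\bar x$ be a vertex of $\mathcal T$ nearest to $x$. Put $k(x)=b_1(\phi\bar x,x)+f(\bar x)$ and $b=b_1-\delta k$.

For each edge $[x,y]$ of $K$, fix a path $\mathfrak p$ in $\mathcal T$ from $\bar x$ to $\bar y$ with boundedly many edges. Choose it to pass through a vertex $a$ near the midpoint, staying within $0.6\varepsilon$ of $x$ before $a$ and within $0.6\varepsilon$ of $y$ afterwards. Then
$$b(x,y)=b_0(\mathfrak p)+b_1\big([\phi\bar x,x]+[x,y]+[y,\phi\bar y]-\phi\mathfrak p\big).$$
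The loop on the right is filled by the triangle $[x,y,\phi a]$ and the cones from $x$ and $y$ over the two halves of $\phi\mathfrak p$. So the last term is a bounded sum of values of $\beta$, on triangles with one or two random vertices. Each edge of $\mathcal T$ is used by pairs $(x,y)$ of total weight $O(\varepsilon^4)$. Thus
$$\mathbb E\|b\|^2\le C\varepsilon^4\,\mathbb E\sum b_0^2+C\varepsilon^{-2}\|\beta\|^2\le C\varepsilon^{-4}\|\beta\|^2,$$
and some realization satisfies the bound. ∎

**Proposition 3.4.** *Uniformly over admissible $\theta$,*
$$\mathcal E_n(\theta)=(1+o(1))\,\varepsilon^{-10}\|\beta_\theta\|^2+o(1).\tag{2}$$

*Proof.* We claim that every edge $[x,y]$ satisfies
$$\Big|\sum_{z:[x,y,z]\in K}w_zH(x,y,z)\Big|\le C(\varepsilon^7+r\varepsilon^3).\tag{3}$$
Put $p=\Pi x$ and $q=\Pi y$. Up to $O(r\varepsilon^3)$, the sum equals $\int H(p,q,z)\,d\mu(z)$ over the lens $\{z\in M:|z-p|,|z-q|\le\varepsilon\}$.

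Use normal coordinates at the geodesic midpoint of $p$ and $q$, so that $p=-t$ and $q=t$. The quadratic term of the embedding is normal to $M$, which has two consequences. Squared ambient distance is an even polynomial in the coordinates up to $O(\varepsilon^5)$, so the lens is invariant under $z\mapsto-z$ up to a set of area $O(\varepsilon^5)$. Also, $\Pi$ preserves convex combinations of coordinates up to cubic terms.

Expand the integrand, including the density, as $I_2+I_3+I_4+O(\varepsilon^5)$, with $I_k$ homogeneous of degree $k$ in $(t,z)$. Each $I_k$ is odd in $t$. Therefore $I_2$ and $I_4$ are odd in $z$, and they contribute $O(\varepsilon^7)$. The triangle has centroid $z/3$, so
$$I_3=(\text{flat signed area})\cdot\big(\tfrac13\rho\,dj+j\,d\rho\big)(z).$$
This vanishes because $j\rho^3$ is constant. We have proved (3).

The edges of $K$ have total weight $O(\varepsilon^2)$. By (3) and Lemma 3.3, every coboundary $\beta=\delta b$ satisfies
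$$|\langle H,\beta\rangle|\le C\varepsilon(\varepsilon^7+r\varepsilon^3)\|b\|\le C(\varepsilon^6+r\varepsilon^2)\|\beta\|=o(\varepsilon^5)\|\beta\|.$$
Expanding $\|H+\beta\|^2$ gives $E^{\rm lin}=\|H\|^2+o(\varepsilon^{10})$, and then (2). ∎

### 3.3 Rigidity from Triangle Areas

Let $B_R\subset\mathbb R^2$ be the disc of radius $R$. In this subsection, integrals over $B=B_1$ are averages. Write $\hat x=(1,x_1,x_2)^{\mathsf T}$ and $D(x,y,z)=\det(\hat x,\hat y,\hat z)$, which is twice the signed area. For $u:B\to S^2$, let $N$ denote $N(u_x,u_y,u_z)$.

The danger is that a disc might be mapped to a long thin strip with nearly correct triangle areas. The next lemma excludes this and gives an estimate linear in the error.

**Lemma 3.5 (Rigidity).** *There are absolute constants $e_0,C$ with the following property. Let $v:B\to\mathbb R^3$ be bounded and measurable, and let $L$ be a matrix such that $u=Lv$ takes values in $S^2$. Suppose*
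$$e:=\big\|\det(v_x,v_y,v_z)-\tfrac14ND\big\|_{L^2(B^3)}\le e_0 .$$
*Then $v=V(\hat x+\xi)$ for a matrix $V$, where*
$$|\det V-1|\le Ce,\qquad |LV|\le C,\qquad\|\xi\|_{L^2}\le Ce .$$
*Moreover, $s^2:=\|u-\bar u\|_{L^2}^2\le Ce$, where $\bar u=\int u$.*

*Proof.* **Step 1: the case of small $s$.** Let $\psi_0=1,\psi_1,\psi_2$ be the affine functions dual to $1,x_1,x_2$. Let $V$ have columns $\int\psi_iv$, and write $LV=(\bar u,F)$, so that $|F|\le Cs$. The nonnegative function $4-N$ has mean $3s^2$. Testing the hypothesis against $\psi_0(x)\psi_1(y)\psi_2(z)$ therefore gives $\det V=1+O(s^2+e)$.

Put $\xi=V^{-1}v-\hat x$. Let $\eta(x)$ be the $L^2(B^2)$ norm of the error in the hypothesis at fixed $x$. For cyclic $(i,j,k)$, Cramer's rule gives
$$(\det V)(\hat x+\xi_x)_i=\tfrac14\iint ND\,\psi_j(y)\psi_k(z)+O(\eta(x)),\qquad\iint D\,\psi_j\psi_k=\hat x_i.\tag{4}$$

We use (4) twice. First, $\frac14N=t_x+O(|u_y-\bar u|+|u_z-\bar u|)$, where $t_x=\frac12(1+u_x\cdot\bar u)\in[0,1]$. Multiplying (4) by $LV$ gives $u_x=t_x\bar u+O(s+e+\eta(x))$. Taking norms bounds $1-t_x$ by the same error. Thus $|u_x-\bar u|\le C(s+e+\eta(x))$. As $|u_x-\bar u|\le2$, it follows that
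$$\iint(4-N)\,dy\,dz\le C(|u_x-\bar u|^2+s^2)\le C(s^2+e+\eta(x)).$$
A second use of (4) now gives $\|\xi\|_{L^2}\le C(s^2+e)$. Consequently,
$$u-\bar u=Fx+O_{L^2}(s^2+e),\qquad s\le C|F|+C(s^2+e).\tag{5}$$

It remains to bound $F=(F_1,F_2)$. In the basis dual to the monomials of degree at most two, let $f$ be dual to $x_1^2$ and $g$ dual to $x_1x_2$. Both are orthogonal to affine functions. Test the hypothesis against $f(x)g(y)$. The determinant contributes $O(\|\xi\|^2_{L^2})$.

In $ND$, every term that is affine in $x$ or in $y$ drops out. Integrating in $z$ and using (5) leaves
$$\iint f(x)g(y)\,\big((u_x-\bar u)\cdot(u_y-\bar u)\big)\,(x\wedge y)=|F_1|^2+O(s^3+e).$$
Here we used that $|F_1|^2$ is the coefficient of $x_1^2y_1y_2$ in $(Fx\cdot Fy)(x\wedge y)$. So $|F_1|^2\le C(s^3+e)$, and the same holds for $F_2$. By (5), $s^2\le C(s^3+e)$. For small $s$ this gives $s^2\le Ce$, and all the conclusions follow.

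**Step 2: $s$ is small whenever $e$ is.** Consider a sequence with $e\to0$. Since $\int N=1+3|\bar u|^2\ge1$ and $|N|\le4$, the norm $\|ND\|_{L^2}$ is bounded above and below. Also
$$\|\det(v_x,v_y,v_z)\|_{L^2}^2=6\det\textstyle\int vv^{\mathsf T}.$$
After changing $v$ and $L$ by an element of $SL_3(\mathbb R)$, we may therefore assume $\int vv^{\mathsf T}=\lambda I$ with $c\le\lambda\le C$. Then $L$ is bounded, because $|u|=1$.

Pass to a subsequence along which $L$ and the law of $(x,v_x)$ converge. Let $Z$ be the support of the limiting law. On $Z$ we have $|Lv|=1$, and on $Z^3$ we have the exact identity
$$\det(v,v',v'')=\tfrac14N(Lv,Lv',Lv'')\,D(x,x',x'').\tag{6}$$
The limit still satisfies $\int N\ge1$, so some triple has nonzero determinant. By Cramer's rule $Z$ is compact, and hence it projects onto $\overline B$.

Suppose $(x,v),(x,\tilde v)\in Z$. By (6), $v$ and $\tilde v$ are parallel, so $\tilde v=\pm v$. If $\tilde v=-v$, adding the two instances of (6) shows that $Lv'=-Lv''$ whenever $x,x',x''$ are not collinear. This would give three pairwise antipodal points, which is impossible.

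So $Z$ is the graph of a continuous function. After rescaling, Step 1 applies with $e=0$ on every sufficiently small disc. Hence $Lv$ is constant on $Z$, and $s\to0$ along the subsequence. ∎

### 3.4 Compactness and the Lower Bound

Given admissible maps $\theta_n$, put $u_n=\theta_n\circ T$. Extend $\beta_{\theta_n}$ by zero outside $K$, and define measures on $M$ by
$$\nu_n(U)=\varepsilon^{-10}\int_{U\times M\times M}\beta_{\theta_n}(Tp,Tq,Tq')^2\,d\mu^3 .$$
Their total mass is $\varepsilon^{-10}\|\beta_{\theta_n}\|^2$.

We need one expansion. In a Darboux chart for $\Omega$ and for a symmetric bilinear map $\Gamma$, define $\ell[\Gamma]$ as we defined $\ell_\theta$, using $P(v)=v\wedge\Gamma(v,v)$. Then $\ell_\theta=\ell[\Gamma^\theta]-\ell[\Gamma^M]$, where $\Gamma^\theta$ and $\Gamma^M$ are the Christoffel symbols of the pulled-back round metric and of $M$.

A projected chord with displacement $v$ deviates from the coordinate segment by $\frac12t(1-t)\Gamma^M(v,v)+O(|v|^3)$. Adding the three resulting slivers of area gives
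$$H(p,p+\varepsilon y,p+\varepsilon z)=\tfrac12\varepsilon^2\,y\wedge z+\varepsilon^3\ell[\Gamma^M](y,z)+O(\varepsilon^4).\tag{7}$$
Applying $T$ to the vertices changes this by $O(r\varepsilon)=o(\varepsilon^4)$.

**Proposition 3.6.** *Suppose $\nu_n(M)$ is bounded. Along a subsequence, $\nu_n\rightharpoonup\nu$ and $u_n\to\theta\in\mathcal D$ in $L^2$, with*
$$\nu(M)\ge\mathcal B(\theta)+\sum_p\nu(\{p\}).$$
*If $\nu$ has no atoms, then $\sup_p\varepsilon^{-2}\int_{B(p,\varepsilon)}|u_n-\theta|\to0$.*

*Proof.* Pass to a subsequence with $\nu_n\rightharpoonup\nu$. Work in finitely many relatively compact Darboux charts, and fix $R$ so large that $\triangle_p\subset B_{R-2}^2$ in each. Put
$$e(p)^2=\varepsilon^2+\nu_n\big(B(p,2R\varepsilon)\big),\qquad\text{so that}\qquad\int e(p)^2\,dp\le C\varepsilon^2 .$$
Let $e_1>0$ be a small constant, and let $\Sigma$ be the finite set of atoms of $\nu$ of mass at least $e_1^2/2$. Every point outside $\Sigma$ lies in a disc $U$ on which $e\le e_1$ for large $n$. All estimates below are on compact subsets of such a disc.

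**Step 1: affine approximation.** Fix $p$ and use the variable $x$ in $p+\varepsilon x$. Let $a$ be the pullback of $A_{\theta_n}$ by $T$. Cover $B_R$ by a fixed connected family of overlapping discs, so small that every triple in one disc gives a simplex of $K$. On each disc, (7) gives $a=\varepsilon^2(\frac12D+\eta)$ with $\|\eta\|_{L^2}\le Ce(p)$.

Considering $|a|\le1$ and $|a|>1$ separately, (1) implies
$$|\Delta-\tfrac12Na|\le C\min(|a|,a^2).\tag{8}$$
Hence $\varepsilon^{-2}\Delta=\frac14ND+O(|\eta|+\varepsilon^2)$. Lemma 3.5 therefore applies on each disc to a constant multiple of $\varepsilon^{-2/3}u_n$. Integrating against affine functions on an overlap shows that the matrices of adjacent discs differ by a right factor $I+O(e(p))$. We obtain a single matrix $G$ with
$$u_n(p+\varepsilon x)=G\big(\hat x+O_{L^2(B_R)}(e(p))\big),\qquad|G|\le C,\qquad\det G=\varepsilon^2(1+O(e(p))).\tag{9}$$

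**Step 2: a smooth immersion.** Convolve $u_n$ with a smooth radial mollifier of radius $\varepsilon$, and normalize to unit length to obtain $\vartheta_n$. Since $|u_n|=1$, (9) shows that the polynomial $|G\hat x|^2-1$ is $O(e(p))$. Consequently
$$\vartheta_n(p+\varepsilon x)=G\big(\hat x+O_{C^2(B_{R-1})}(e(p))\big).$$
So $\vartheta_n$ is an immersion. Let $\gamma_n$ be its pulled-back metric, with Christoffel symbols $\Gamma_n$. The Gauss formula reads
$$\partial_{ij}\vartheta_n=(\Gamma_n)^k_{ij}\,\partial_k\vartheta_n-(\gamma_n)_{ij}\,\vartheta_n .\tag{10}$$
Put
$$\mathcal G=(\vartheta_n,\varepsilon\partial_1\vartheta_n,\varepsilon\partial_2\vartheta_n),\qquad W=\mathcal G^{-1}(u_n-\vartheta_n),\qquad\tau_x=\begin{pmatrix}1&0\\x&I\end{pmatrix}.$$
The $C^2$ estimate and (9) give, for $|x|\le R-1$,
$$\begin{gathered}\mathcal G(p)^{-1}\mathcal G(p+\varepsilon x)=\tau_x+O(e(p)),\qquad\varepsilon^{-2}\det\mathcal G(p)=1+O(e(p)),\\ \varepsilon|\Gamma_n(p)|\le Ce(p),\qquad\|W(p+\varepsilon\,\cdot)\|_{L^2(B_{R-1})}\le Ce(p).\end{gathered}\tag{11}$$
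Thus $\Gamma_n$, $W/\varepsilon$ and $(\varepsilon^{-2}\det\mathcal G-1)/\varepsilon$ are bounded in $L^2$. We may assume that they converge weakly. In particular, $u_n-\vartheta_n\to0$ in $L^2$.

**Step 3: compactness.** The metric $\gamma_n$ has curvature one, so it equals its Ricci tensor:
$$\gamma_{jk}=\partial_i\Gamma^i_{jk}-\partial_j\Gamma^i_{ik}+\Gamma^i_{il}\Gamma^l_{jk}-\Gamma^i_{jl}\Gamma^l_{ik}.$$
Taking the Euclidean trace and integrating against a cutoff bounds $\nabla\vartheta_n$ in $L^2$.

The function $\log|\nabla\vartheta_n|$ is bounded below, because the Jacobian is close to one. By (10), its gradient is at most $C|\Gamma_n|$. It is therefore bounded in $W^{1,2}$. Trudinger's inequality bounds $\nabla\vartheta_n$ in every $L^s$, and (10) then bounds $\vartheta_n$ in $W^{2,q}$ for every $q<2$.

Along a subsequence, $\vartheta_n\to\theta$ weakly in $W^{2,q}$, strongly in every $W^{1,s}$, and uniformly. The limit has Jacobian one in the chart, and (10) shows that $\Gamma_n\rightharpoonup\Gamma:=\Gamma^\theta$. A diagonal argument defines $\theta$ on $M\setminus\Sigma$, with $u_n\to\theta$ in $L^2(M)$.

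**Step 4: the lower bound.** Write $u_n(p+\varepsilon x)=\mathcal G(p)(\hat x+\xi_p(x))$. By Taylor's formula, (10) and (11),
$$\xi_p(x)=\int_0^1(1-t)\big(\tau_{tx}+O(e(p))\big)\binom{-\varepsilon^2\gamma_n(x,x)}{\varepsilon\Gamma_n(x,x)}(p+t\varepsilon x)\,dt+\big(\tau_x+O(e(p))\big)W(p+\varepsilon x).$$
It follows that $\xi/\varepsilon$ is bounded in $L^2(dp)$, uniformly in $x$. Its weak limit is $\big(0,\frac12\Gamma(x,x)\big)$ plus a function that is affine in $x$.

For the triple $(p,p+\varepsilon y,p+\varepsilon z)$ we have
$$\Delta=\det\mathcal G(p)\,\det\big(\hat0+\xi_p(0),\ \hat y+\xi_p(y),\ \hat z+\xi_p(z)\big).$$
Expand $\varepsilon^{-2}\Delta$. Since $\|\xi_p\|_{L^2(B_{R-1})}\le Ce(p)$, the terms containing at least two error factors are $O(\varepsilon^2)$ in $L^1(dp\,dy\,dz)$. The affine part of the limit and the factor $\det\mathcal G$ contribute only a multiple of $y\wedge z$. Hence, as distributions and for some function $\kappa(p)$,
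$$\varepsilon^{-3}\big(\tfrac12\Delta-\tfrac12\varepsilon^2y\wedge z\big)\to\kappa\,y\wedge z+\tfrac14\big(y\wedge\Gamma(z,z)-z\wedge\Gamma(y,y)\big).\tag{12}$$
The Jacobian of $\theta$ is constant, so $\Gamma$ is trace-free. This makes $v_1\wedge\Gamma(v_2,v_3)$ totally symmetric, and the last term of (12) then equals $\ell[\Gamma](y,z)$.

Now restrict to compact subsets of the interior of $\{(p,y,z):(y,z)\in\triangle_p\}$, where the triples give simplices for large $n$. There $a=\frac12\varepsilon^2y\wedge z+O_{L^2}(\varepsilon^3)$. Moreover, $u_n(p+\varepsilon x)-\vartheta_n(p)=O_{L^2}(\varepsilon)$, so $4-N$ is $O(\varepsilon^2)$ in $L^1$ and $O(\varepsilon)$ in $L^2$. By (8), $\|\Delta-2a\|_{L^1}=O(\varepsilon^4)$. Together with (7) and (12), this gives
$$\varepsilon^{-3}\beta_{\theta_n}\rightharpoonup\kappa\,y\wedge z+\ell_\theta\qquad\text{weakly in }L^2 .$$

Under $(y,z)\mapsto(-y,-z)$, the first term is even and the second is odd. They are therefore orthogonal on $\triangle_p$. By weak lower semicontinuity, $\nu$ dominates the absolutely continuous measure whose total mass is $\mathcal B(\theta)$. This proves the inequality, and Lemma 3.2 gives $\theta\in\mathcal D$.

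If $\nu$ has no atoms, then $\Sigma=\emptyset$ and $\sup_pe(p)\to0$. The last assertion then follows from (11) and the uniform convergence of $\vartheta_n$. ∎

### 3.5 The Upper Bound and the Proof of the Theorem

**Proposition 3.7.** *For every $\theta\in\mathcal D$ there are admissible maps $\theta_n$ with $\mathcal E_n(\theta_n)\to\mathcal B(\theta)$. They can be chosen centered if $\theta\in\mathcal D^c$.*

*Proof.* In a Darboux chart, let $a$ be the signed area of the small spherical triangle with vertices $\theta(p)$, $\theta(p+\varepsilon y)$, $\theta(p+\varepsilon z)$. We claim that
$$\varepsilon^{-3}(a-H)\to\ell_\theta\qquad\text{in }L^2(dp\,dy\,dz),\quad y,z\in B_R.\tag{13}$$
Define $\mathcal G,\Gamma,\gamma$ from $\theta$ as above. Now $\det\mathcal G=\varepsilon^2$ exactly. For almost every $p$, the Calderón–Zygmund theorem gives
$$\theta(p+\varepsilon x)=\mathcal G(p)\big(\hat x+\varepsilon(0,\tfrac12\Gamma(x,x))+o(\varepsilon)\big).$$
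The computation leading to (12), with $\kappa=0$, proves (13) almost everywhere. It remains to dominate the sequence.

Fix $p$, and regard all functions as functions of $x\in B_R$. Put $k=\varepsilon|\Gamma|+\varepsilon^2|\gamma|$ and $\tilde e(p)=\|k\|_{L^2(B_R)}$. By Lemma 3.2, $\tilde e\to0$ uniformly, and $\tilde e^2/\varepsilon^2$ converges in $L^1(dp)$.

By (10), $|\mathcal G^{-1}\nabla_x\mathcal G|\le C(1+k)$. Apply Gronwall's inequality along segments and average over their endpoints. This yields $x_0$ such that $G=\mathcal G(x_0)$ satisfies $\int_{B_R}\log|G^{-1}\mathcal G|\le C$. The integrand is nonnegative, and its gradient is at most $C(1+k)$. Trudinger's inequality therefore gives $\|G^{-1}\mathcal G\|_{L^6}\le C$.

Let $Y=G^{-1}\theta$. By (10) and Hölder's inequality, $\|\nabla_x^2Y\|_{L^{3/2}}\le C\tilde e$. Hence $Y=V\hat x+O(\tilde e)$ in $W^{1,6}\subset L^\infty$, for a matrix with $|V|\le C$. Since $\det(Y,\partial_1Y,\partial_2Y)=1$, we have $\det V=1+O(\tilde e)$. Thus $\Delta=\varepsilon^2(y\wedge z+O(\tilde e))$.

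Morrey's inequality gives $4-N\le C\|\nabla_x\theta\|_{L^4}^2\le C\tilde e$. By (1) and (7), $\varepsilon^{-3}|a-H|\le C(1+\tilde e/\varepsilon)$. The square of this bound is uniformly integrable, which proves (13).

We now sample $\theta$, which is Hölder continuous with exponent $9/10$. Set
$$\theta_n(x)=\frac{\theta(\Pi x)+c_n}{|\theta(\Pi x)+c_n|},\qquad x\in X.$$
In the uncentered case take $c_n=0$. In the centered case, regard $\sum_xw_x\theta_n(x)$ as a function of $c_n\in\mathbb R^3$. Its value at zero is $O(r^{9/10})$, its second derivatives are bounded, and its derivative at zero tends to the positive definite matrix $\int(I-\theta\theta^{\mathsf T})\,d\mu$. So it vanishes at some $c_n=O(r^{9/10})$.

Extend $\theta_n$ affinely over simplices and project radially to $S^2$. The result is uniformly close to $\theta\circ\Pi$, so it is admissible. Its areas differ from $a$ by $O((r\varepsilon)^{9/10})=o(\varepsilon^3)$. The indicator that a triple gives a simplex converges almost everywhere to that of $\triangle_p$. Now (13) and (2) give $\mathcal E_n(\theta_n)\to\mathcal B(\theta)$. ∎

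*Proof of Theorem 3.1.* By (2), Proposition 3.6 applies to every sequence with bounded $\mathcal E_n$. In positive genus $\mathcal D$ is empty by Lemma 3.2, so $\inf\mathcal E_n\to\infty$.

In genus zero, Proposition 3.7 gives $\limsup\inf\mathcal E_n\le\inf_{\mathcal D}\mathcal B<\infty$. For almost minimizers, Proposition 3.6 yields a subsequential limit $\theta\in\mathcal D$ with
$$\mathcal B(\theta)+\sum_p\nu(\{p\})\le\nu(M)=\lim\mathcal E_n(\theta_n)\le\inf_{\mathcal D}\mathcal B .$$
So $\theta$ is a minimizer, the infima converge, and $\nu$ has no atoms. Centering passes to $L^2$ limits, so the same argument applies to $\mathcal D^c$.

Finally, $\Phi_n(p)$ is the normalization of $\int e^{-|p-Tq|^2/2\sigma^2}u_n(q)\,d\mu(q)$. The kernel has mass comparable to $\sigma^2$. Cover $M$ by balls of radius $\varepsilon\le\sigma$ with bounded overlap. By the last part of Proposition 3.6, replacing $u_n$ by $\theta$ changes the integral by $o(\sigma^2)$, uniformly in $p$. As $\theta$ is continuous and $\sigma\to0$, we get $\Phi_n\to\theta$ uniformly. Part 3 follows from Lemma 3.2 and the area formula. ∎

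## 4 Density Robustness

From now on $M$ has genus zero. Let $\mathrm{Min}(M)$ be the set of minimizers of $\mathcal B$ for the uniform density. It depends only on the intrinsic geometry of $M$. Its elements have constant Jacobian, so they are automatically centered for the uniform measure. We first prove uniqueness near the round sphere, and then treat the corrected and uncorrected methods.

### 4.1 Uniqueness of the Limit

**Theorem 4.1.** *For the round metric $g_0$, $\mathrm{Min}(S^2)=SO(3)$. There is a $C^\infty$ neighborhood of $g_0$ with the following property. If $M$ is isometric, up to scale, to $S^2$ with a metric $g$ in this neighborhood, then $\mathrm{Min}(M)$ is a single orbit $SO(3)\theta_*$.*

*Proof.* By scaling and Moser's theorem, we may assume that $g$ has area form $\omega$. For $\theta\in\mathcal D$ the tensor $S_\theta$ is then trace-free. Adding the squared trace to the integrand, we can write $\mathcal B(\theta)=\int\mathcal Q_g(S_\theta)$, where $\mathcal Q_g$ is a positive definite quadratic form on symmetric tensors. Write $S^0$ for the tensor computed with $g_0$ on the domain.

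**Step 1: stability on the round sphere.** Let $\phi\in\mathcal D$, and suppose $t=\|S^0_\phi\|_{L^2}$ is small. We claim that, after a rotation of the target,
$$\|\phi-\mathrm{id}\|_{W^{2,3/2}}\le Ct.\tag{14}$$
The metric $\gamma=\phi^*g_0$ satisfies $|\nabla\gamma|\le C|\gamma||S^0_\phi|$ and $\det\gamma=1$. The sphere has no nonzero parallel trace-free symmetric 2-tensor, so such tensors obey a Poincaré inequality. Applying it to the trace-free part of $\gamma/\operatorname{tr}\gamma$ shows that $|d\phi|\le2$ on at least half of the sphere.

Trudinger's inequality now bounds $d\phi$ in every $L^s$. Therefore $\|\nabla\gamma\|_{L^{3/2}}\le Ct$. The same Poincaré inequality and $\det\gamma=1$ give $\|\gamma-g_0\|_{W^{1,3/2}}\le Ct$.

Let $Y(x)\in SL_3(\mathbb R)$ send $x$ to $\phi(x)$ and agree with $d\phi$ on $T_xS^2$. The Gauss formula gives
$$|\nabla Y|\le C\big(|d\phi||S^0_\phi|+|\gamma-g_0|\big),\qquad|Y^{\mathsf T}Y-I|=|\gamma-g_0|.$$
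So $Y$ is within $Ct$ of a constant rotation in $W^{1,3/2}$, which proves (14). The case $t=0$ is the first assertion of the theorem.

**Step 2: a critical point.** For a small tangent field $\zeta$, put $\theta_\zeta(x)=(x+\zeta)/|x+\zeta|$, with Jacobian $J(\zeta)$. Consider
$$\mathcal L_g(\zeta,\lambda)=\int\mathcal Q_g(S_{\theta_\zeta})+\int\lambda\,(J(\zeta)-1).$$
Its $L^2$ gradient is a smooth map $W^{6,2}\times W^{3,2}\to W^{2,2}\times W^{5,2}$ near zero, depending smoothly on $g$. Here the scalar components have mean zero. For $g_0$ it vanishes at zero, with derivative
$$(\zeta,\lambda)\mapsto\big(2\Lambda^*\mathcal Q_{g_0}\Lambda\zeta-\nabla\lambda,\ \operatorname{div}\zeta\big),$$
where $\Lambda\zeta$ is the Lie derivative of the round connection.

The operator $\Lambda$ is $\nabla^2$ plus a term of order zero, and its kernel consists of the Killing fields. The gradients and the rotated gradients of spherical harmonics of each degree $l$ form pairwise inequivalent irreducible representations of $O(3)$. So $\Lambda^*\mathcal Q_{g_0}\Lambda$ acts on each by a scalar. That scalar is comparable to $l^4$, except on the Killing fields.

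The derivative is therefore invertible modulo Killing fields. Its second component determines the gradient part of $\zeta$, and its first then determines $\lambda$ and the rest of $\zeta$.

For $g$ near $g_0$, the implicit function theorem gives a small $(\zeta,\lambda)$ such that $J(\zeta)=1$ and $\partial_\zeta\mathcal L_g$ is a Killing field. Rotations of the target preserve $\mathcal L_g$, and the corresponding variations of $\zeta$ are close to the Killing fields. Hence $\partial_\zeta\mathcal L_g=0$. Thus $\theta_*=\theta_\zeta$ is critical among area-preserving maps, and
$$\eta:=\|S_{\theta_*}\|_{L^\infty}+\|\theta_*-\mathrm{id}\|_{C^2}\to0\qquad\text{as }g\to g_0 .$$

**Step 3: comparison.** Let $\theta=\phi\circ\theta_*$ be a minimizer, and put $t=\|S^0_\phi\|_{L^2}$. Since $S_\theta=S_{\theta_*}+\theta_*^*S^0_\phi$,
$$0\ge\mathcal B(\theta)-\mathcal B(\theta_*)\ge ct^2+2\int\mathcal Q_g\big(S_{\theta_*},\theta_*^*S^0_\phi\big).\tag{15}$$
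Thus $t\le C\eta$, and we may assume (14).

Write $\phi=\mathrm{id}+\psi$, and let $\zeta$ be the tangential part of $\psi$. Its normal part is $-|\psi|^2/2$. The Jacobian of $\phi$ equals one and is trilinear in $\phi$. So is the expression
$$\omega\big(v_1,S^0_\phi(v_2,v_3)\big)=\det\big(\phi,d\phi\,v_1,\nabla^2\phi(v_2,v_3)\big).$$
Expanding both, and using $W^{2,3/2}\subset W^{1,6}\subset L^\infty$, gives
$$\|S^0_\phi-\Lambda\zeta\|_{L^{6/5}}+\|\operatorname{div}\zeta\|_{W^{1,6/5}}\le Ct^2 .$$
Subtract the gradient part of $\zeta$, which is $O(t^2)$ in $W^{2,6/5}$. We may then assume $\operatorname{div}\zeta=0$.

By criticality of $\theta_*$ and the density of smooth divergence-free fields, $\Lambda\zeta$ contributes nothing to the integral in (15). Therefore $0\ge ct^2-C\eta t^2$. For small $\eta$ this forces $t=0$, so $\phi$ is a rotation. ∎

### 4.2 Consistency of Subsampling and Alignment

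Let $X$ consist of $n$ independent points drawn from $\mu$. Use the counting estimator of [2, 16] to define
$$\hat\rho(x)=\#\big(X\cap B(x,n^{-1/6})\big),\qquad\hat w_x=\frac{\hat\rho(x)^{-1}}{\sum_y\hat\rho(y)^{-1}}.$$
Let $k=k_n\to\infty$ with $k\le cn$, for a small constant $c=c(M,\rho)$. Draw $m\le k$ subsamples, each retaining every $x$ independently with probability $k\hat w_x$.

Take $k^{-1/13}\le\varepsilon\le\sigma\to0$. On each subsample, with equal weights, choose an admissible coordinate whose energy is within $o(\varepsilon^{10})$ of the infimum. The tolerance is deterministic, and the problem may be centered or not. Let $\Phi_1,\dots,\Phi_m$ be the extensions.

The consensus $\Theta:X\to S^2$ of [16] minimizes, jointly with rotations $\mathsf Q_i$, the spherical Procrustes loss
$$\frac1{mn}\sum_{i=1}^m\sum_{x\in X}d_{S^2}\big(\mathsf Q_i\Phi_i(x),\Theta(x)\big)^2 .$$

**Theorem 4.2 (Density robustness).** *For every smooth positive density $\rho$, the following limits hold in probability.*

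1. *On every surface of genus zero, $\max_i\inf_{\theta\in\mathrm{Min}(M)}\|\Phi_i-\theta\|_\infty\to0$.*
2. *If $\mathrm{Min}(M)=SO(3)\theta_*$, as in Theorem 4.1, then*
$$\min_{\mathsf R\in SO(3)}\max_{x\in X}|\Theta(x)-\mathsf R\theta_*(x)|\to0 .$$
*On the round sphere, $\theta_*$ is the identity.*
3. *The conclusion of part 1 also holds without subsampling, if the energy on $X$ is formed with the weights $\hat w_x$ and $n^{-1/13}\le\varepsilon\le\sigma\to0$.*

*Proof.* Let $\mu_0$ be the normalized area measure. By Bernstein's inequality, with probability tending to one,
$$\hat\rho(x)=\pi n^{2/3}\rho(x)\big(1+O(n^{-1/4})\big)\qquad\text{for all }x\in X.$$
Partition $M$ into cells of diameter $O(k^{-1/4})$ and area comparable to $k^{-1/2}$. Apply Bernstein's inequality to the sum of $\rho(x)^{-1}$ over each cell. It shows that $\sum\hat w_x\delta_x$ gives every cell its $\mu_0$-mass, up to relative error $O(k^{-1/4}\log k)$. Chernoff's inequality, conditional on $X$, gives the same for the empirical measure of every subsample. Each cell estimate fails with probability at most $Ce^{-c\log^2k}$, so a union bound applies.

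Each of these measures is thus within $W_\infty$-distance $O(k^{-1/4})$ of a measure $f\mu_0$ with $\|f-1\|_\infty=O(k^{-1/4}\log k)$. For smooth $f$, Moser's flow between $\mu_0$ and $f\mu_0$ has velocity $\nabla h/(1+t(f-1))$, where $h$ solves the Poisson equation with source $1-f$. This velocity is bounded by $C\|f-1\|_\infty$. By approximation, $W_\infty(f\mu_0,\mu_0)\le C\|f-1\|_\infty$ in general.

All the subsamples are therefore $r$-samples of $\mu_0$ with $r=O(k^{-1/4}\log k)=o(\varepsilon^3)$. Theorem 3.1 holds for every sequence of such samples. Applying it to the worst subsample proves part 1. Taking $k=n$ in the partition proves part 3.

For part 2, write $\Phi_i=\mathsf R_i\theta_*+o(1)$ uniformly. The optimal loss is then $o(1)$. The matrix $\frac1n\sum_x\theta_*(x)\theta_*(x)^{\mathsf T}$ has a positive definite limit. It follows that $\frac1m\sum_i|\mathsf Q_i\mathsf R_i-\mathsf R|^2=o(1)$ for some rotation $\mathsf R$.

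For each $x$, the point $\Theta(x)$ minimizes the mean squared distance to the points $\mathsf Q_i\Phi_i(x)$. The triangle inequality gives
$$d_{S^2}\big(\Theta(x),\mathsf R\theta_*(x)\big)^2\le\frac4m\sum_id_{S^2}\big(\mathsf Q_i\Phi_i(x),\mathsf R\theta_*(x)\big)^2=o(1),$$
uniformly in $x$. ∎

Replacing $\alpha$ by $-\alpha$ replaces a coordinate by its negative. If the signs of the classes are chosen arbitrarily, the theorem therefore holds with $O(3)$ in place of $SO(3)$, allowing reflections of $\mathrm{Min}(M)$. Part 3 shows that density weighting in the spirit of [17] is available on the sphere as well.

### 4.3 The Bias of the Uncorrected Method

In [16], the distortion under uneven sampling is attributed to the centering constraint acting on a Möbius family of minimizers. Theorem 3.1 shows that the limiting area distortion is $\rho^{-3}$ whether or not one centers. In particular, the energy is not Möbius invariant. For the von Mises–Fisher density $\rho\propto e^{\kappa x_3}$ on $S^2$, the area magnifications at the two poles differ by $e^{6\kappa}$. This is about $2400$ for the value $\kappa=1.3$ used in [16].

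Centering does have an effect. The uniqueness up to rigid motion asserted in [18] fails for the limit problem.

**Proposition 4.3.** *Let $M=S^2$ and $\rho\propto e^{\kappa x_3}$ with $\kappa>0$. Then the minimizer of $\mathcal B$ on $\mathcal D^c$ is not unique up to rotations of the target.*

*Proof.* Let $\theta$ be a minimizer, and let $\mathsf R_t$ be the rotations about the polar axis. Every $\theta\circ\mathsf R_t$ is also a minimizer. If uniqueness held, the maps $\theta\mathsf R_t\theta^{-1}$ would form a nontrivial one-parameter group of rotations about some axis $a$.

The homeomorphism $\theta$ would then carry circles of latitude to circles about $a$. After choosing the sign of $a$, the function $a\cdot\theta$ would be a strictly increasing function of $x_3$. Its mean with respect to $\Omega=\theta^*\omega$ is zero. The density of $\mu$ relative to $\Omega$ is proportional to $\rho^4$, which is also strictly increasing in $x_3$. Chebyshev's association inequality gives $\int a\cdot\theta\,d\mu>0$, contradicting centering. ∎

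## 5 Conclusion

We have identified what spherical coordinates compute on a densely sampled surface of genus zero. The leading order of the energy fixes the Jacobian at a multiple of $\rho^{-3}$, and the next order selects the homeomorphisms that bend geodesics least. Rejection sampling and density weighting both remove $\rho$ from this limit. The rescaled gap between the nonlinear and linear minima stays bounded exactly when the surface is a sphere.

Some limitations remain. The results concern global almost minimizers of the energy, and do not show that a particular descent scheme finds them. They require $\varepsilon\to0$, and we have not optimized the sampling condition (H). Convergence of the consensus uses uniqueness of the limit, which we proved only for nearly round surfaces. It would be useful to know whether uniqueness holds generically, and to find the rate of divergence in positive genus.
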